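\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\tO}{\widetilde O}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Smoothness and the Cost of Accuracy in Speed Scaling with a Sleep State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kumar and Shannigrahi showed that \emph{speed scaling with a sleep state} is NP-hard for every fixed strictly convex power function $P$. The problem is also known to have an FPTAS. We ask how the shape of $P$ affects the time needed to find a $(1+\epsilon)$-approximate schedule for $n$ jobs.

For every fixed smooth $P$, such as $s^\alpha+b$, we give a randomized FPTAS with expected running time $\tO(n^6\epsilon^{-7/8})$, which is sublinear in $1/\epsilon$. We also determine the best exponent of $1/\epsilon$ when a factor $2^{o(n)}$ is allowed, assuming the Strong Exponential Time Hypothesis and that the processor's constants are efficiently computable. The exponent is $1/2$ if $P$ is smooth and $1$ if $P$ has a corner below the critical speed, and intermediate smoothness gives intermediate exponents. On instances of the shape used by Kumar and Shannigrahi, these exponents are attained with a factor polynomial in $n$.
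\end{abstract}

\section{Introduction}

Consider a processor that draws power $P(s)$ when it is awake and runs at speed $s\ge0$, where $P$ is convex and non-decreasing and $P(0)>0$. While asleep it draws no power and does no work, and each wake-up costs $C>0$. Each of $n$ jobs has a positive volume and a \emph{window}, the closed interval from its arrival time to its deadline. The problem of \emph{speed scaling with a sleep state} \cite{irani} asks for a preemptive schedule that completes each job in its window with the least energy $\OPT$. As in \cite{aho}, the processor is awake before the first arrival and after the last deadline, and $P(s)/s$ attains a minimum $\lambda$. The smallest minimizer $s^*$ is the \emph{critical speed}.

Polynomial algorithms are known without the sleep state \cite{yao}, for a single speed \cite{baptiste,bcd}, and for agreeable deadlines \cite{bampis}. Albers and Antoniadis \cite{albers} proved NP-hardness with a piecewise linear $P$, and Kumar and Shannigrahi \cite{ks} proved it for every fixed $C$ and every fixed $P$ with $P''>0$. Both use what we call \emph{three-level} instances: one window contains all the others, and the others have disjoint interiors. Antoniadis, Huang and Ott \cite{aho} then gave an FPTAS. Its grid of time points alone can have more than $n^6/\epsilon^3$ elements, and we know of no faster scheme.

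These results do not distinguish a smooth processor from one with discrete speeds. In this paper we show that the dependence on $\epsilon$ does. Call $P$ \emph{smooth} if it is twice continuously differentiable for $s>0$ and $\kappa=\sup_{0<s\le s^*}sP''(s)$ is finite. This includes $s^\alpha+b$ for all $\alpha>1$ and $b>0$. For smooth $P$ we give a randomized FPTAS with expected time $\tO(n^6\epsilon^{-7/8})$ (Theorem~\ref{thm:fptas}).

In Section~\ref{sec:rec} we define what it means for $P$ to have \emph{order} $\beta\in[1,2]$. Smooth functions have order $2$, and functions with a corner in $(0,s^*)$ have order $1$. For order $\beta$ and any fixed $\delta>0$, time $n^{O(\sqrt n)}\epsilon^{-1/\beta-\delta}$ suffices on all instances, and $n^{O(1)}\tO(\epsilon^{-1/\beta})$ suffices on three-level instances (Theorem~\ref{thm:upper}). Under the Strong Exponential Time Hypothesis (SETH), and if the constants of the processor are computable in polynomial time, $2^{o(n)}\epsilon^{-1/\beta+\delta}$ is impossible even on three-level instances (Theorem~\ref{thm:lower}). We leave open whether the exponent $1/\beta$ can be attained on all instances with a factor polynomial in $n$.

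The closest precedent we know is due to Chen, Tao and Verschae \cite{ctv}, who reduced $1/\epsilon$ to about $\sqrt{1/\epsilon}$ in the exponent of a PTAS for $\ell_q$-norm load balancing. Our lower bound is a quantitative form of the tangent construction of \cite{albers,ks}. Our FPTAS computes certain $(\min,+)$-convolutions of size $N$ in time $\tO(N^{7/4})$, using the modular counting method of Chi, Duan, Xie and Zhang \cite{chi}. It does not use the recent subquadratic algorithm for general sequences \cite{avw}.

Throughout, $P$ is fixed, $0<\epsilon<1/2$, and $\tO$ hides powers of $\log(n/\epsilon)$. The upper bounds count arithmetic operations and evaluations of $P$ and of elementary functions. The lower bound is in the usual bit model. If $P$ is a polynomial or piecewise linear function with rational coefficients and $C$ is rational, then on rational inputs the algorithms of Theorem~\ref{thm:upper} use numbers of polynomial length in a fixed number field. In that case both bounds hold in the bit model, up to a polynomial in the input length.

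\section{The Recurrence and its Properties}\label{sec:rec}

Following \cite{ks}, put $R(s)=P(s)-\lambda s$ for $s\le s^*$. We set $R(s)=0$ for $s>s^*$. Then $R$ is convex, non-increasing and $\lambda$-Lipschitz. We say that $P$ has \emph{order} $\beta\in[1,2]$ if there are constants $K,p,c>0$ and a speed $d\in(0,s^*)$ with
\begin{align}
R(s+h)+R(s-h)-2R(s)&\le Kh^\beta s^{1-\beta} &&\text{for } 0<h\le s/2,\tag{U}\\
R(s)-R(d)+p(s-d)&\ge c\,|s-d|^\beta &&\text{for } |s-d|\le c.\tag{L}
\end{align}
Every $P$ satisfies (U) with $\beta=1$, and a corner at $d$ gives (L) with $\beta=1$. If $P$ is smooth, then $R'(s^*)=0$ and $R''(s)\le\kappa/s$ for $s\ne s^*$, which gives (U) with $\beta=2$. Since $R(0)>0$, there is also a $d\in(0,s^*)$ with $R''(d)>0$, which gives (L). For $1<\beta<2$, the function $1+2s+|s-1|^\beta$ has order $\beta$.

The arrival times and deadlines, called \emph{events}, divide the horizon into \emph{zones}. For a zone $z$ of length $L_z$, let $\phi_z(x)=L_zR(x/L_z)$. A \emph{plan} consists of the following.
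\begin{itemize}
\item A set of disjoint open intervals, the \emph{sleeps}, which begin and end at events and contain no window. The zones outside them are \emph{awake}.
\item For each job $j$, an assignment of \emph{at most} its volume $v_j$ to awake zones in its window.
\end{itemize}
The \emph{waste} of a plan is $C$ per sleep, plus $\phi_z(x_z)$ for each awake zone $z$ with load $x_z$. Let $W^*$ be the least waste, and let $V=\sum_jv_j$.

The function $\hat P=P-R$ is convex and at least $\lambda s$. Let $E_0\ge\lambda V$ be the least value of $\int\hat P(s(t))\,dt$ over feasible schedules. It is attained by the YDS schedule \cite{yao}. The next lemma adapts the skeletons of \cite{akk}, and the extension by flows of \cite{agkk}, to variable speed.

\begin{lemma}\label{lem:plan}
A schedule of energy $E$ gives a plan of waste at most $E-E_0$, whose awake zones are those in which the schedule does not sleep. A plan of waste $W$ gives, in time $O(n^4)$, a schedule of energy at most $E_0+W$.
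\end{lemma}
\begin{proof}
Round the ends of each sleep of the schedule outwards to events. The resulting open interval contains the same events as before, and hence no window. Trim these intervals to make them disjoint. The first claim now follows from $P=\hat P+R$ and Jensen's inequality in each awake zone.

For the second claim, give zone $z$ a capacity equal to the larger of $s^*L_z$ and its YDS load. The function $\hat P(s)-\lambda s$ is non-decreasing and vanishes on $[0,s^*]$. So every complete assignment within these capacities has $\sum_zL_z\hat P(x_z/L_z)\le E_0$.

Reduce the loads of the plan to at most $s^*L_z$, which does not change its waste. Call a zone \emph{open} if it is awake, or if all zones between it and one end of its sleep are full. We complete the assignment along augmenting paths that end in open zones. Such a path raises one load and changes no other.

If a job is unfinished, the residual graph leads from it to a job $j$ whose window has a zone that is not full, because a complete assignment exists. If this zone is in a sleep, the window of $j$ reaches an end of that sleep. The first zone from that end that is not full is then open and lies in the window. So a suitable path exists. After each maximum flow computation into the currently open zones, either all jobs are finished or a new zone is open. Thus $O(n)$ such computations suffice.

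Each sleep now has a possibly empty run of full zones at either end, at most one partly loaded zone next to each run, and empty zones in between. Process the partial loads at speed $s^*$ next to these runs, and use constant speed in the full and the awake zones. No sleep is added, and the added work runs at speeds where $R=0$. \qed
\end{proof}

Hence $\OPT=E_0+W^*$, and it suffices to find a plan of waste at most $W^*+\epsilon\lambda V$. We may give $V$ any value by scaling times, volumes and $C$ together.

We use the earliest-deadline decomposition of \cite{baptiste,bcd}. Number the zones $1,\dots,m-1$ and append an awake dummy zone $m\le2n$, which has $\phi_m=0$ and lies in no window. Let $r_k$ and $d_k$ be the first and last zone of job $k$, with $d_1\le\dots\le d_n$. Let $S(a,b)$ be the least waste for passing zones $a,\dots,b-1$ without work, using sleeps inside this stretch. It is found by a shortest path computation, and $S(a,a)=0$.

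We define \emph{states} $G_{k,a,b}$ for $a\le b$, which are functions on $[0,\sum_{j>k}v_j]$, and $H_{k,a,b}$ for $a\le r_k\le b\le d_k$, which are functions on $[0,v_k]$. The argument of $G$ is work that jobs after $k$ place in zone $b$. The argument of $H$ is work of job $k$. Put
\[G_{0,a,b}(y)=S(a,b)+\phi_b(y).\]
If $r_k\notin[a,b]$, identify $G_{k,a,b}$ with $G_{k-1,a,b}$. Otherwise $G_{k,a,b}(y)$ is the minimum of
\begin{enumerate}
\item[(i)] $G_{k-1,a,b}(y)$;
\item[(ii)] $G_{k-1,a,b}(y+v_k)$, if $b\le d_k$;
\item[(iii)] $H_{k,a,c}(w)+G_{k-1,c+1,b}(y+v_k-w)$ for $r_k\le c\le\min(d_k,b-1)$, where $w\in[0,v_k]$ if $b\le d_k$, and $w=v_k$ otherwise.
\end{enumerate}
The value $H_{k,a,b}(y)$ is the minimum of
\begin{enumerate}
\item[(iv)] $G_{k-1,a,b}(y)$;
\item[(v)] $H_{k,a,c}(w)+G_{k-1,c+1,b}(y-w)$ for $r_k\le c<b$ and $w\in[0,y]$.
\end{enumerate}
Expanding $G_{n,1,m}(0)$ with one choice at each step gives a tree, called a \emph{derivation}, whose cost is the sum of its leaves. The ranges $[a,b]$ of the leaves partition the zones, and each job accounts for at most two unary nodes. So a derivation has at most $2n$ leaves and $6n$ nodes.

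\begin{lemma}\label{lem:rec}
Every derivation gives a plan whose waste equals its cost, and $G_{n,1,m}(0)=W^*$.
\end{lemma}
\begin{proof}
The rules release each job at most once and send its work only to zones in its window. This proves the first claim.

Since $R$ is non-increasing, some optimal plan uses each job entirely or not at all. Let $y_{jz}$ be the work of $j$ in $z$. Keeping the job totals and zone loads fixed, maximize $\sum j\,z\,y_{jz}$. Then
\begin{equation}\label{eq:edf}
\text{if $k$ works in $z$, no job $j<k$ with $r_j\le z$ works after $z$,}
\end{equation}
because otherwise the two jobs could exchange work and increase the sum.

Call $(k,a,b)$ \emph{closed} if zone $b$ and, when it exists, zone $a-1$ are awake; jobs $j\le k$ with $r_j\in[a,b]$ work only in $[a,b]$; no other job $j\le k$ works in $[a,b]$; and jobs after $k$ do not work in $[a,b-1]$. Let $y$ be the work of the jobs after $k$ in zone $b$. We claim that $G_{k,a,b}(y)$ is then at most the waste in $[a,b]$.

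This is clear for $k=0$. If job $k$ does not work in $[a,b]$, then $(k-1,a,b)$ is closed and induction applies. Otherwise split $[a,b]$ after each zone in which $k$ works. By (\ref{eq:edf}) each part is closed for $k-1$, and rules (ii)--(v) combine the parts with the amounts of job $k$ that the plan uses. This proves the claim. Finally, $(n,1,m)$ is closed with $y=0$. \qed
\end{proof}

\section{Proof of the Sublinear Bound}

In this section $P$ is smooth and $V=1$. For a small $\gamma>0$, chosen below, put
\[\psi(y)=(y+\gamma)\ln(y+\gamma),\qquad \Lambda_0=\kappa\max_{[0,1]}|\psi'|,\qquad \Lambda=1+\lambda+14n\Lambda_0 .\]
Let $\mathcal S$ be the class of Lipschitz functions $g$ on intervals $[0,v]\subseteq[0,1]$ for which $g-\kappa\psi$ is concave. Equivalently, $g''(y)\le\kappa/(y+\gamma)$ as a distribution. Call $g\in\mathcal S$ \emph{simple} if $g-\kappa\psi$ is piecewise linear with $\tO(\gamma^{-1/2})$ pieces.

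\begin{lemma}\label{lem:closed}
The functions $y\mapsto\phi_b(y+\gamma)$ lie in $\mathcal S$. Rules (i)--(v), and taking minima, preserve membership in $\mathcal S$ and any common Lipschitz bound.
\end{lemma}
\begin{proof}
The first claim follows from $\phi_b''(x)\le\kappa/x$. A minimum of concave functions is concave, and replacing $g(y)$ by $g(y+w)$ with $w\ge0$ preserves the bound on $g''$. This covers (i)--(iv). Rule (v) has the form $\min_{0\le\theta\le1}f(\theta y)+g((1-\theta)y)$. Since $\theta^2/(\theta y+\gamma)\le\theta/(y+\gamma)$, and likewise for $1-\theta$, each of these sums lies in $\mathcal S$. The same formulas give the Lipschitz bound. \qed
\end{proof}

The next lemma is the usual bisection method for convex functions \cite{rote}, with inexact values.

\begin{lemma}\label{lem:simple}
Let $h\in\mathcal S$ be $L$-Lipschitz with $L+\Lambda_0\le\Lambda$, and suppose that $h$ can be evaluated within $\pm e$, where $e\ge\Lambda\gamma$. With $\tO(\gamma^{-1/2})$ evaluations and further steps, we can find a simple $(L+2\Lambda_0)$-Lipschitz function within $11e$ of $h$.
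\end{lemma}
\begin{proof}
The function $u=h-\kappa\psi$ is concave and $(L+\Lambda_0)$-Lipschitz. Starting from its domain, bisect an interval whenever the measured value of $u$ at the midpoint exceeds the average at the ends by more than $3e$. On a bisected interval of length $\ell$, the slope of $u$ drops by at least $4e/\ell$. So there are at most $\min(1/\ell,\ell/\gamma)\le\gamma^{-1/2}$ such intervals of length $\ell$, and none with $\ell<\gamma$. On a final interval the true excess at the midpoint is at most $5e$, so $u$ is within $10e$ of its chord.

Take the least concave $(L+\Lambda_0)$-Lipschitz function above the measured points, which is obtained from their upper hull. It lies between $u-11e$ and $u+e$. Add $\kappa\psi$. \qed
\end{proof}

Combining two simple functions piece by piece would take about $1/\gamma$ steps. We save time because only pieces of nearly equal slope need to be combined.

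\begin{lemma}\label{lem:conv}
Let $f$ and $g$ be simple and $\Lambda$-Lipschitz, and let $h(y)$ be
\[\min_{0\le w\le v}f(v-w)+g(y+w)\qquad\text{or}\qquad\min_{-y\le w\le0}f(-w)+g(y+w),\]
on an interval of $y\ge0$ where all these terms are defined. After expected time $\tO(\gamma^{-7/8})$, we can evaluate $h$ within $O(\Lambda\gamma)$ in time $\tO(1)$ per query.
\end{lemma}
\begin{proof}
Write both cases as $\min F(w)+g(u)$ with $u=y+w$. In the first case $|w|\le u$. In the second we may assume this at the minimizer, by also running the procedure with $f$ and $g$ exchanged.

A query always tries the two extreme values of $w$, one of which is $0$. Fix a large constant $M_0$. If the minimizer has $u<M_0^2\gamma$, then $w=0$ is accurate enough. It remains to treat interior minimizers with $Y\le u\le2Y$, for each $Y=2^iM_0^2\gamma\le1$. The derivatives of $F$ and $g$ can only jump downwards. So at such a minimizer both functions are differentiable, and $-F'(w)=g'(u)$.

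\emph{Samples.} Fix $Y$ and let $M=\sqrt{Y/\gamma}$. Measure arguments in units of $\sqrt{\gamma Y}$ and values in units of $\gamma$. Then $M\le u\le2M$ and $|w|\le2M$, and $g''\le2\kappa$ to the right of $M/2$.

Split the range of $w$ into maximal intervals on which $F$ is differentiable and both $i=\lfloor w\rfloor$ and $t=\lfloor-F'(w)\rfloor$ are constant. Between its jumps, $F'$ increases by $\tO(M)$ in total, so there are $\tO(\gamma^{-1/2})$ intervals. From each take one point $w$ and record $\lceil F(w)+tw\rceil$. Treat $g$ in the same way, with $j=\lfloor u\rfloor$, $t=\lfloor g'(u)\rfloor$ and the record $\lceil g(u)-tu\rceil$.

For a fixed $t$, let $a_i$ and $b_j$ be the least records at $i$ and $j$, where these exist, and let $n_t$ be their total number. Thus $\sum_tn_t=\tO(\gamma^{-1/2})$. We use two inequalities. First, the minimizer for $y$ determines a triple $t,i,j$, its \emph{witness}, with
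\begin{equation}\label{eq:wit}
|y-(j-i)|\le1\qquad\text{and}\qquad ty+a_i+b_j\le h(y)+4,
\end{equation}
because each recorded expression varies by at most $1$ on its interval. Second, let $K'=2+4\kappa$ and $1\le\rho\le M/2-1$. Any two records with the same $t$ satisfy
\begin{equation}\label{eq:valid}
h(y)\le ty+a_i+b_j+K'\rho^2\qquad\text{whenever }|y-(j-i)|\le\rho .
\end{equation}
Indeed, let $w$ and $u$ be their sample points and put $u'=y+w$. Then $|u'-u|\le\rho+1$, so $u'\ge M/2$ and $w$ is an allowed choice for $y$. Also $g(u')-tu'\le b_j+(\rho+1)+\kappa(\rho+1)^2$.

It therefore suffices to list triples $(t,\,j-i,\,a_i+b_j)$ that come from actual pairs and include those of all witnesses. Each gives the segment $y\mapsto ty+a_i+b_j$ on $|y-(j-i)|\le1$. We store the lower envelope over each unit interval, and a query returns the least value found over all scales $Y$ and the two extreme choices. We show how to handle a given $t$ in expected time $\tO(n_tM^{3/4})$, which proves the lemma. If $n_t\le M^{3/4}$, we list all pairs. Suppose that $n_t>M^{3/4}$.

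\emph{Estimating the sums.} Let $\Delta=\lceil M^{1/4}\rceil$, and group the indices into blocks $I=\lfloor i/\Delta\rfloor$ and $J=\lfloor j/\Delta\rfloor$. Let $s_{IJ}$ be the least $a_i$ in $I$ plus the least $b_j$ in $J$. For an integer $k$, let $\nu_k$ be the least $s_{IJ}$ with $J-I\in\{\lfloor k/\Delta\rfloor,\lfloor k/\Delta\rfloor+1\}$. Empty blocks, and values of $k$ with no such pair, are ignored. This takes $O(M^{3/2})=O(n_tM^{3/4})$ steps.

Every pair with $j-i=k$ has $a_i+b_j\ge\nu_k$. Apply (\ref{eq:valid}) with $\rho=3\Delta$ to the pair attaining $\nu_k$, and compare with (\ref{eq:wit}). This shows that a witness has
\[a_i+b_j\le\nu_k+Q,\qquad\text{where } Q=\lceil9K'\Delta^2\rceil+4 .\]
Discard every record that exceeds the least one in its block by more than $Q$. No witness is lost, and all sums from $(I,J)$ now lie in $[s_{IJ},s_{IJ}+2Q]$.

\emph{Counting.} Choose a uniformly random prime $\pi\in[\Pi,2\Pi]$, where $\Pi=Q\lceil n_t/M^{3/4}\rceil>Q$. One product of bivariate polynomials counts the pairs with each difference $k$ and each residue of $a_i+b_j$ modulo $\pi$. It takes time $\tO(M\Pi)=\tO(n_tM^{3/4})$.

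We want the number of pairs with difference $k$ and sum exactly $\nu_k+r$, for $0\le r\le Q$. If a pair from $(I,J)$ is counted wrongly, then $\pi$ divides a positive integer in $[s_{IJ}-\nu_k-Q,\ s_{IJ}-\nu_k+2Q]$. Each $(I,J)$ has at most two relevant values of $\nu_k$, and each of these $O(Q)$ integers has $\tO(1)$ prime factors. So the divisibility condition holds for $(I,J)$ with probability $\tO(Q/\Pi)$.

We test the condition for every $(I,J)$. Where it holds, we inspect all pairs and subtract those counted wrongly. The expected cost of the inspections is $\tO(n_t^2Q/\Pi)=\tO(n_tM^{3/4})$. For each $k$ we then list the least sum with a positive count, if there is one. \qed
\end{proof}

\begin{theorem}\label{thm:fptas}
For every fixed smooth $P$, there is a randomized algorithm that always returns a schedule of energy at most $(1+\epsilon)\OPT$ and runs in expected time $\tO(n^6\epsilon^{-7/8})$.
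\end{theorem}
\begin{proof}
Replace $\phi_b(y)$ by $\phi_b(y+\gamma)$, which changes it by at most $\lambda\gamma$. Store a simple function for every state, from the leaves upwards. The function obtained by applying the rules to stored functions lies in $\mathcal S$ by Lemma~\ref{lem:closed}. We evaluate it by Lemma~\ref{lem:conv} and make it simple by Lemma~\ref{lem:simple}. The recurrence has depth at most $6n$, so all Lipschitz constants stay below $\Lambda-\Lambda_0$.

Each state adds an error of $O(\Lambda\gamma)$. Summing over an optimal derivation shows that the stored value at the root is at most $W^*+O(n\Lambda\gamma)$. Now descend from the root, choosing at each node a rule and a value of $w$ that are optimal within $O(\Lambda\gamma)$ for the stored functions. For each rule this is a minimization over $\tO(\gamma^{-1/2})$ convex pieces. The resulting derivation has cost $W^*+O(n\Lambda\gamma)$.

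Some $\gamma$ with $1/\gamma=\tO(n^2/\epsilon)$ makes the error at most $\epsilon\lambda$. There are $O(n^4)$ convolutions, so the time is $\tO(n^4(n^2/\epsilon)^{7/8})$. Lemmas~\ref{lem:rec} and~\ref{lem:plan} give the schedule. \qed
\end{proof}

\section{Proof of the Upper Bound on the Exponent}

Let $P$ satisfy (U) with exponent $\beta$. Scale so that $V$ is a large constant times $n/\epsilon$. It then suffices to reach waste $W^*+O(n)$. Round the volumes down to integers, which costs at most $\lambda n$.

We will cut a derivation into small pieces and rearrange them into a chain, so that every convolution has a convex argument. The partial sums along the chain are rounded by means of \emph{slices}. A slice with fraction $\theta$ of zone $z$ is a part of length $\theta L_z$, which we remove from $z$ and treat as a separate zone. Suppose that two equal slices each hold $t\ge u\ge1$ units, and let $\eta(u)=\lfloor u^{1-1/\beta}\rfloor$. By (U),
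\begin{equation}\label{eq:slice}
\text{moving at most $\eta(u)/2$ units between the two slices costs at most $K$.}
\end{equation}
We also set $\eta(0)=1$.

View a derivation as a flow. The edge $e$ above a node carries its argument $y_e$, which must lie in an interval $I_e$. This interval is $[0,v_k]$ or $\{v_k\}$ for the $H$-child in rule (iii), and $[0,\infty)$ otherwise. An inner node sends out what it receives plus a \emph{supply}, which is $v_k$ in rules (ii) and (iii) and $0$ otherwise. The root receives $0$. By integrality of flows, there is a derivation $D$ with integer flows and cost $W^*+O(n)$. The \emph{margin} of a flow on $e$ is its distance from the complement of $I_e$. Let $\mu_e$ be the margin in $D$.

Call a zone \emph{eligible} for an edge above $G_{k,a,b}$ if it is $b$, and for an edge above $H_{k,a,b}$ if it lies in the window of $k$. All work on an edge may be done in any eligible zone.

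\begin{lemma}\label{lem:path}
From each edge $e$ of $D$, a downward path with all margins at least $\mu_e/(2n)$ leads to a leaf whose last zone $z_e$ is eligible for $e$.
\end{lemma}
\begin{proof}
From a $G$-state, follow the $G$-children. The flow does not decrease and the last zone stays the same. From an $H$-state, rules (iv) and (v) divide $y_e\ge\mu_e$ among at most $2n$ $G$-states, and we follow the largest share. Every edge used after $e$ has interval $[0,\infty)$, so its margin equals its flow. \qed
\end{proof}

\paragraph{Pieces.}
In $D$, repeatedly mark a lowest node whose remaining subtree has at least $\sqrt n$ nodes, and set that subtree aside. Also mark the root and all lowest common ancestors of marked nodes. Cut every edge at a marked node. Each resulting piece has $O(\sqrt n)$ nodes and is of one of three kinds: a \emph{junction} is a marked inner node, a \emph{terminal} has no cut edge below it, and a \emph{link} is unmarked and has exactly one.

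The \emph{spine} of a link is the path from its upper cut edge to its lower one, both included. Cut an edge of least margin on each spine, if it is not yet cut. Every link now has an \emph{anchor}, an end edge of its spine that has least margin on that spine. Let $q=O(\sqrt n)$ be the number of cut edges, and let $B=16(n+q)$.

\paragraph{Slices on the cut edges.}
For a cut edge $e$, let $u_e$ be the largest number in $\{0,1,2,4,\dots\}$ with $B^3u_e\le\mu_e$. If $u_e>0$, let $x$ be the load of $z_e$ in $D$, and let $\theta_e$ be the power of $1/2$ with $u_e\le\theta_ex<2u_e$. Take two slices of $z_e$ with fraction $\theta_e$. Give them the loads $t_e=t'_e=\lfloor\theta_ex\rfloor$, drawn directly from $e$ instead of along the path of Lemma~\ref{lem:path}. If $u_e=0$, take no slices and put $t_e=t'_e=0$. A cut edge now has a flow $y_e^+$ at its upper end and $y_e^-=y_e^+-t_e-t'_e$ at its lower end.

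By Lemma~\ref{lem:path}, the flow on any edge $e'$ changes by at most $8nq\mu_{e'}/B^3\le\mu_{e'}/2$. By the same estimate, at most half of any zone is sliced off. Without the floors, the slices would run at the speed of their zone. So the cost rises by $O(q)$.

Call any derivation with such slices in eligible zones, and with $y_e^\pm\in I_e$, a \emph{sliced derivation}. Its leaves use the shortened last zones, and $S$ is unchanged. It gives a plan of no larger waste. Indeed, if $z_e$ is the last zone of a leaf, we merge its slices back and use convexity. Otherwise we drop their work.

\paragraph{Outlines.}
For each cut edge choose a \emph{nominal flow} $\bar y_e$ with $|\bar y_e-y_e^+|\le u_e$, of the form
\[\text{an endpoint of } I_e\ +\ \ell\max(u_e,1),\qquad \ell\in\mathbb Z,\quad|\ell|\le3B^3 .\]
This is possible because $\mu_e<2B^3\max(u_e,1)$. The \emph{outline} of $D$ records the tree of pieces, the rules at the junctions and the anchors. For each cut edge it also records the state below it and $I_e,u_e,z_e,\theta_e,\bar y_e$.

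The algorithm tries all $(n\log V)^{O(\sqrt n)}$ outlines in which the junctions match their states and intervals, the zones $z_e$ are eligible, at most half of any zone is sliced off, and
\begin{equation}\label{eq:room}
[\bar y_e-B^2u_e,\ \bar y_e+B^2u_e]\subseteq I_e\quad\text{for every cut edge $e$.}
\end{equation}
The outline of $D$ is among them.

Fix an outline. The \emph{consumption} of a piece is the flow entering it from above minus the flow leaving it through cut edges. A junction consumes minus its supply, at no cost. An \emph{option} for any other piece is a fragment of a derivation with $O(\sqrt n)$ nodes, without its flows, that fits the recorded states and intervals. There are $n^{O(\sqrt n)}$ options.

The cost of an option at consumption $x$ is the least cost of its leaves over feasible integer flows with that consumption. For a link with anchor $a$, we require in addition that the flow on $a$ is $\bar y_a$ and that all flows on the spine have margin at least $B^2u_a$. This is a minimum-cost flow problem with separable convex costs. Its value is convex in $x$ and is computable in time polynomial in $n$ and $\log V$ \cite{hs}.

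\paragraph{The chain.}
Order the pieces recursively. Remove a cut edge with least $u_e$, list the pieces on one side and then those on the other, and place the edge between the two lists. Write the result as $p_0,e_1,p_1,\dots,e_q,p_q$, and abbreviate the subscript $e_i$ to $i$. Induction gives the following property.

\smallskip\noindent
$(*)$ For any $u$, delete the cut edges with $u_e\le u$. The components of the tree of pieces are exactly the remaining intervals of the list, with the same pieces and the same edges.

\smallskip
The \emph{chain problem} chooses, for each piece, an integer consumption $x_i$ and (except at junctions) an option. It also chooses integer slice loads $t_i,t'_i\in[0,3u_i]$. With $t'_0=t_{q+1}=0$, put
\[X_0=0,\qquad X_{i+1}=X_i+t'_i+x_i+t_{i+1}.\]
Let $\bar X_i$ be the total consumption of $p_0,\dots,p_{i-1}$ as computed from the nominal flows, so that $\bar X_{q+1}=0$. We minimize the cost of the options and slices subject to $X_{q+1}=0$ and
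\begin{equation}\label{eq:grid}
|X_i-\bar X_i|\le Bu_i,\qquad X_i-\bar X_i\in\eta(u_i)\mathbb Z\qquad(1\le i\le q).
\end{equation}

For a component $A=\{p_i,\dots,p_{j-1}\}$ as in $(*)$, let $N(A)$ be the consumption of its pieces plus the slice loads on its inner edges. Let $\bar N(A)$ be its nominal inflow minus its nominal outflow. Then
\begin{equation}\label{eq:block}
N(A)=X_j-X_i-t'_i-t_j,\qquad \bar N(A)=\bar X_j-\bar X_i .
\end{equation}

\begin{lemma}\label{lem:sound}
Every solution of a chain problem gives a sliced derivation of the same cost.
\end{lemma}
\begin{proof}
Let $y_e^-$ be the sum of all consumptions and slice loads strictly below $e$ in the tree, and let $y_e^+=y_e^-+t_e+t'_e$. Apply $(*)$ with $u=u_e$. By (\ref{eq:grid}) and (\ref{eq:block}), each component has $|N(A)-\bar N(A)|\le(2B+6)u_e$. Each deleted edge has slice loads of at most $6u_e$ in total. The values $\bar N(A)$ below $e$ sum to $\bar y_e$, so
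\[|y_e^\pm-\bar y_e|\le q(2B+12)u_e\le B^2u_e .\]
By (\ref{eq:room}), both flows lie in $I_e$.

These flows agree with the terminals and junctions, and the root receives $X_{q+1}=0$. In a link with anchor $a$, add the same amount to every flow on the spine so that the anchor takes its actual value. The amount is at most $B^2u_a$ in absolute value, so the spine stays feasible. The consumption and the leaves are unchanged, so the other end also takes its actual value. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
The chain problem for the outline of $D$ has a solution of cost $W^*+O(n)$.
\end{lemma}
\begin{proof}
Use the pieces, consumptions and slice loads of the sliced version of $D$. Here $|y_e^\pm-\bar y_e|\le5u_e$. The spine of a link with anchor $a$ has margins at least $\mu_a/2\ge B^3u_a/2$. After it is shifted by at most $5u_a$ to give the anchor its nominal flow, the margins are still at least $B^2u_a$. So every option is feasible at no greater cost.

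Apply $(*)$ with $u=u_i$, and sum (\ref{eq:block}) over the components before $e_i$. Each deleted edge contributes at most $10u_i$ through its flows and $4u_i$ through its slices. Hence $|X_i-\bar X_i|\le14qu_i$. If $u_i>0$, move at most $\eta(u_i)/2$ units between $t_i$ and $t'_i$ so that (\ref{eq:grid}) holds. This changes no other $X_j$, keeps both loads in $[0,3u_i]$, and costs at most $K$ by (\ref{eq:slice}). \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $P$ satisfy {\rm(U)} with exponent $\beta$, and fix $\delta>0$. A schedule of energy at most $(1+\epsilon)\OPT$ can be found deterministically in time $n^{O(\sqrt n)}\epsilon^{-1/\beta-\delta}$. On three-level instances, time $n^{O(1)}\tO(\epsilon^{-1/\beta})$ suffices.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, it suffices to solve all the chain problems. Since $u_i\le V$, each $X_i$ has $O(BV^{1/\beta})$ allowed values. Let $T_i(X)$ be the least cost of reaching $X_i=X$. For a fixed option of $p_i$, we need
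\[\min_X\ T_i(X)+\Phi(X'-X)\qquad\text{for every allowed } X',\]
where $\Phi(x)$ is the least cost of dividing $x$ among the piece and its two neighbouring slices. This is again a convex flow problem. Extend $\Phi$ beyond its domain with sufficiently steep slopes, and ignore unreachable $X$. The resulting matrix is Monge, so all the minima take $O(BV^{1/\beta})$ evaluations \cite{smawk}. The total time is $(n\log V)^{O(\sqrt n)}V^{1/\beta}$. The first bound follows from $(\ln V)^k\le(k/\delta)^kV^\delta$.

In a three-level instance, each zone is the window of at most one short job, whose whole volume it receives if it is awake. Unless no zone is awake, we must choose awake zones $z_0<\dots<z_q$, with $q<2n$, and divide the volume $v$ of the long job among them. In an optimal integer plan some zone $z$, with load $x$, receives at least $v/(2n)$ of this job.

Let $u=\lfloor v/(32n^2)\rfloor$. If $u>0$, choose a power $\theta$ of $1/2$ with $u\le\theta x<2u$. Between any two consecutive awake zones, insert two slices of $z$ with fraction $\theta$, each holding $\lfloor\theta x\rfloor$ units of the long job. By (\ref{eq:slice}), at a total cost of $O(n)$, the partial sum of the long job between each such pair becomes a multiple of $\eta(u)$. If $u=0$, no slices or rounding are needed. Each partial sum now has $O(n^2V^{1/\beta})$ possible values. Try all $z$, $\theta$ and $q$, and run the recurrence above with the last awake zone added to the state, paying $S$ for the zones skipped. \qed
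\end{proof}

\section{Proof of Hardness}

Subset Sum asks whether some subset of the positive integers $a_1,\dots,a_n\le T$ sums to $T$. We need the following theorem of Abboud, Bringmann, Hermelin and Shabtay.

\begin{lemma}[\cite{abhs}]\label{lem:abhs}
Under SETH, for every $\delta>0$ there is a $\zeta>0$ such that Subset Sum cannot be solved in time $O(2^{\zeta n}T^{1-\delta})$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Fix $C>0$ and a power function satisfying {\rm(L)} with exponent $\beta$. Suppose that $C$, $d$, $p$ and $R(d)$ can be computed to $b$ bits in time polynomial in $b$. Under SETH, there is no $\delta>0$ for which a $(1+\epsilon)$-approximate schedule can be found in time $2^{o(n)}\epsilon^{-1/\beta+\delta}$ times a polynomial in the input length, even on three-level instances. Under randomized SETH, the same holds for randomized algorithms.
\end{theorem}
\begin{proof}
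Since $d<s^*$, we have $R(d)>0$. Given an instance of Subset Sum, put
\[\alpha=\min\Big(\frac C{2p},\frac{dC}{4R(d)}\Big),\qquad w_i=\frac{\alpha a_i}T,\qquad L_i=\frac{C-pw_i}{R(d)},\qquad l_i=dL_i-w_i .\]
All $L_i$ and $l_i$ lie between positive constants. As in \cite{albers,ks}, alternate $n+1$ separators with $n$ gaps. A separator has length $1$ and is the window of a job of volume $\lceil s^*\rceil$. Gap $i$ has length $L_i$ and is the window of a job of volume $l_i$. One long job of volume $\alpha$ spans the whole horizon.

Let $\omega(s)=R(s)-R(d)+p(s-d)$. By (L) and convexity, $\omega(s)\ge c\min(|s-d|,c)^\beta$. If gap $i$ is awake and receives $b_i$ units of the long job, its waste is at least
\[L_iR\Big(\frac{l_i+b_i}{L_i}\Big)=C-pb_i+L_i\,\omega\Big(d+\frac{b_i-w_i}{L_i}\Big).\]
No sleep covers two gaps, since it would contain the window of a separator. So a plan whose awake gaps form the set $A$ has waste at least
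\begin{equation}\label{eq:gap}
W_0+p\Big(\alpha-\sum_{i\in A}b_i\Big)+\sum_{i\in A}L_i\,\omega\Big(d+\frac{b_i-w_i}{L_i}\Big),\qquad W_0=nC-p\alpha .
\end{equation}

\noindent\textbf{Case 1.} $\sum_{i\in A}a_i=T$. Sleep exactly in the other gaps, take $b_i=w_i$, and give every awake zone its own job. This plan has waste $W_0$.

\smallskip\noindent\textbf{Case 2.} $\sum_{i\in A}a_i\ne T$. Then
\[\Big(\alpha-\sum_{i\in A}b_i\Big)+\sum_{i\in A}|b_i-w_i|\ \ge\ \Big|\alpha-\sum_{i\in A}w_i\Big|\ \ge\ \frac\alpha T .\]
One of these at most $n+1$ non-negative terms is at least $\alpha/((n+1)T)$. Hence (\ref{eq:gap}) is at least $W_0+\Gamma$, where $\Gamma=c_1(nT)^{-\beta}$ for a constant $c_1>0$.

\smallskip
The function $LR(x/L)$ is Lipschitz in both $x$ and $L$. We can therefore round all lengths and volumes to $O(\log(nT))$ bits so that, for every choice of sleeps, the least waste changes by at most $\Gamma/4$. Since $\OPT=O(n)$, some $\epsilon=\Theta(\Gamma/n)$ has $\epsilon\,\OPT<\Gamma/2$.

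If the Subset Sum instance has a solution, then Lemma~\ref{lem:plan} turns any $(1+\epsilon)$-approximate schedule into a plan of waste less than $W_0+3\Gamma/4$. This rules out Case~2, so the gaps in which the schedule stays awake form a solution. Checking this one set decides Subset Sum. We may assume that $\delta<1/\beta$, and the total time is then $2^{o(n)}T^{1-\beta\delta}(\log T)^{O(1)}$. This contradicts Lemma~\ref{lem:abhs}. \qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{abhs} A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. SODA 2019. arXiv:1704.04546.
\bibitem{smawk} A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber. Geometric applications of a matrix-searching algorithm. Algorithmica 2, 1987.
\bibitem{albers} S. Albers, A. Antoniadis. Race to idle: new algorithms for speed scaling with a sleep state. SODA 2012.
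\bibitem{avw} J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
\bibitem{agkk} A. Antoniadis, N. Garg, G. Kumar, N. Kumar. Parallel machine scheduling to minimize energy consumption. arXiv:1909.13345.
\bibitem{aho} A. Antoniadis, C.-C. Huang, S. Ott. A fully polynomial-time approximation scheme for speed scaling with sleep state. SODA 2015. arXiv:1407.0892.
\bibitem{akk} A. Antoniadis, G. Kumar, N. Kumar. Skeletons and minimum energy scheduling. arXiv:2107.07800.
\bibitem{bampis} E. Bampis, C. D\"urr, F. Kacem, I. Milis. Speed scaling with power down scheduling for agreeable deadlines. arXiv:1111.3398.
\bibitem{baptiste} P. Baptiste. Scheduling unit tasks to minimize the number of idle periods. SODA 2006.
\bibitem{bcd} P. Baptiste, M. Chrobak, C. D\"urr. Polynomial time algorithms for minimum energy scheduling. arXiv:0908.3505.
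\bibitem{ctv} L. Chen, L. Tao, J. Verschae. Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$. arXiv:2107.06261.
\bibitem{chi} S. Chi, R. Duan, T. Xie, T. Zhang. Faster min-plus product for monotone instances. STOC 2022. arXiv:2204.04500.
\bibitem{hs} D. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. J. ACM 37(4), 1990.
\bibitem{irani} S. Irani, S. Shukla, R. Gupta. Algorithms for power savings. ACM Trans. Algorithms 3(4), 2007.
\bibitem{ks} G. Kumar, S. Shannigrahi. NP-hardness of speed scaling with a sleep state. arXiv:1304.7373.
\bibitem{rote} G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. Computing 48, 1992.
\bibitem{yao} F. Yao, A. Demers, S. Shenker. A scheduling model for reduced CPU energy. FOCS 1995.
\end{thebibliography}

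\end{document}
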